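# When Covertly Generated Entanglement Beats the Square Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-shared entanglement can raise the covert throughput of a noisy quantum channel from order $\sqrt n$ to order $\sqrt n\log n$ bits in $n$ uses. We determine when this gain survives if the entanglement must also be generated covertly. Alice and Bob have a quantum link in each direction, share a classical key, and run an arbitrary interactive protocol while a passive warden observes both links. We assume pure innocent inputs, a relative-entropy covertness criterion, and a nondegeneracy condition on the warden.

If both links are noisy, every protocol without pre-shared entanglement obeys the square root law, even with free classical feedback. Here "noisy" covers thermal-noise bosonic links and finite-dimensional links whose outputs stay in the support of the innocent output. For every pair of finite-dimensional links that meets our assumptions, we derive a single-letter capacity region at order $\sqrt n\log n$, for any rate of pre-shared entanglement including zero. This yields a necessary and sufficient condition for beating the square root law without pre-shared entanglement.

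## I. Introduction

Covert communication hides the existence of a transmission from a warden, Willie. Its basic limitation is the *square root law* (SRL): $n$ uses of a noisy channel typically carry only $O(\sqrt n)$ covert bits [1]–[3]. Pre-shared entanglement lifts this limitation. Gagatsos et al. [4] obtained order $\sqrt n\log n$ bits over thermal-noise bosonic channels, and Wang et al. [5] reduced the entanglement required. Zlotnick et al. [6] obtained the same order for the qubit depolarizing channel.

Distributing the entanglement is itself a transmission. This motivated Kimelfeld, Bash and Pereg [7] to study covert entanglement generation. They generate order $\sqrt n$ EPR pairs over a class of noisy channels; see [8] for the bosonic setting. The underlying question has remained unanswered: *can the $\sqrt n\log n$ advantage be obtained when every transmission must be covert?*

On a one-way link, generating entanglement and then using it is just a particular unassisted code. The question therefore concerns two-way systems, which are also of experimental interest [9].

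Counting distillable EPR pairs does not answer it. A protocol may use noisy entanglement without distilling it, recycle it, or adapt its inputs over many rounds. Noiseless quantum feedback yields the full entanglement-assisted capacity [10], and even classical feedback can raise the capacity by an arbitrary amount [11].

The standard feedback converses do not answer it either. Those in [12], [13] require an entanglement-breaking channel. The output-entropy bound of [14] is linear in $n$ when the innocent output is mixed. The entanglement-assisted bound permits exactly the logarithm in question; compare [15]. Exact energy-constrained two-way capacities were recently found for the pure-loss channel [16], but they concern entanglement and key generation with free classical communication.

We consider a forward link (link 1) and a return link (link 2), both watched by Willie. The parties share a classical key and may interact arbitrarily. Under the assumptions of Section III, we prove three results.

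1. **Noisy links cannot create their own assistance** (Theorem 1). Without pre-shared entanglement, the SRL holds for all interactive protocols, even with free classical feedback. This includes thermal-noise bosonic links.
2. **The interactive capacity region at order $\sqrt n\log n$ is single-letter** for finite-dimensional links (Theorem 2).
3. **There is an exact dichotomy** for finite-dimensional links with a nonconstant forward channel (Theorem 3). Without pre-shared entanglement, the forward throughput is either $\Theta(\sqrt n)$ or $\Theta(\sqrt n\log n)$, according to a condition on supports.

To illustrate, take qubit inputs, and say that an output *clicks* when it leaves the support of its innocent state. Suppose that Bob's output on the forward link never clicks, so that this link alone obeys the SRL. Then the optimal number of forward nats, with no pre-shared entanglement, is $(C+o(1))\sqrt{n\delta}\log\sqrt n$, where

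$$
C=\frac{\lambda^{(1)}_{00}\,\lambda^{(2)}_{10}}{\sqrt{k_1\big(\lambda^{(2)}_{10}\big)^2+k_2}}. \tag{1}
$$

Here $\delta$ is the covertness level and $k_1,k_2$ are Willie's chi-square coefficients. The number $\lambda^{(1)}_{00}$ is the probability that a forward excitation causes no click at the receiver or in the environment. The number $\lambda^{(2)}_{10}$ is the probability that a return excitation causes a click at the receiver only.

The main work is in the converses, which use two different methods. For Theorem 1, we damp every input by a complex parameter and interpolate between the real protocol and an essentially classical one. For Theorem 2, we expand the conditional entropy of a channel output, uniformly over all quantum memories. Monogamy inequalities then show that any extra information delivered by a channel use consumes entanglement.

Section II fixes notation, Section III defines the model, and Section IV states the results. Sections V and VI contain the proofs, and Section VII concludes. The Supplementary Material proves the analytic tools.

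## II. Basic Definitions

Logarithms are natural unless marked otherwise. The logarithm of a singular positive operator is set to zero on its kernel. We write $H$, $I$ and $D$ for the entropy, mutual information and relative entropy. The maximally mixed state is $\pi$, and $\Phi_T$ is a maximally entangled state of Schmidt rank $T$.

For a vector $\varphi$, its unnormalized marginal on a system $V$ is $\varphi_V$. Identity factors are suppressed, so $\rho_V+\rho_F$ means $\rho_V\otimes 1+1\otimes\rho_F$. In an operator inequality, $O(x)$ is an operator of norm $O(x)$. For maps, $\mathcal M\preceq\mathcal M'$ means that $\mathcal M'-\mathcal M$ is completely positive.

We often use operator monotonicity of the logarithm and Klein's inequality,

$$
\operatorname{Tr}X(\log Y-\log X)\le\operatorname{Tr}Y-\operatorname{Tr}X\qquad(X\ge0,\ Y>0).
$$

## III. Interactive Covert Communication

### A. Channel Model

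A *finite-dimensional link* is an isometry $U:A\to BE$ with an innocent input $|0\rangle$. The receiver obtains $B$. Willie obtains a subsystem $W$ of the environment $E$, possibly all of it. Their channels are $\mathcal N$ and $\mathcal W$, with innocent outputs $\sigma_0$ and $\omega_0$. Link 1 goes from Alice to Bob and link 2 from Bob to Alice. We omit the link index when possible.

Let $\hat n=1-|0\rangle\langle0|$, with range $\mathcal H_\perp$, and let $\psi_0=U|0\rangle$. Let $\Pi_B^0$ and $\Pi_E^0$ project onto the supports $B_0$ and $E_0$ of the marginals of $\psi_0$, and put $\Pi^1=1-\Pi^0$. The *click operators*

$$
\Lambda_{jk}=\hat n\,U^\dagger(\Pi_B^j\otimes\Pi_E^k)U\,\hat n,\qquad j,k\in\{0,1\}, \tag{2}
$$

form a POVM on $\mathcal H_\perp$. A star denotes summation over an index:

$$
\Lambda_{1*}=\Lambda_{10}+\Lambda_{11},\qquad \Lambda_{*0}=\Lambda_{00}+\Lambda_{10},\qquad \Lambda_{*1}=\Lambda_{01}+\Lambda_{11}.
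$$

The condition $\Lambda_{1*}=0$ is the receiver's support condition in [7].

A *thermal link* is a single-mode Gaussian channel that maps a coherent state $|y\rangle$ to a thermal state of mean photon number $N_{\rm th}>0$, displaced by $\sqrt\eta\,y$ with $\eta>0$. Willie's channel has the same form, with its own positive parameters. The innocent input is the vacuum, and $\hat n$ is the photon number.

### B. Coding Definitions

**Definition 1.** In an $(M_1,M_2,T,n,\varepsilon,\delta)$ protocol, Alice and Bob hold independent uniform messages $\mathbf m_1$ and $\mathbf m_2$, from sets of sizes $M_1$ and $M_2$. They share $\Phi_T$ and an independent secret key $\mathbf k$ of any finite length.

In each of $n$ rounds, Alice applies a quantum operation to her memory and sends one input through link 1. Bob then does the same through link 2. Each operation may depend on the local message and the key. The memories have unrestricted size, and are finite-dimensional when the links are.

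At the end, each party estimates the other's message. The probability of any error is at most $\varepsilon$. Willie's joint state, averaged over the messages and the key, satisfies

$$
D\Big(\bar\rho_{W_1^nW_2^n}\,\Big\|\,(\omega_0^{(1)})^{\otimes n}\otimes(\omega_0^{(2)})^{\otimes n}\Big)\le\delta. \tag{3}
$$

The *cost* $\bar N$ of a protocol is the sum of the expectations of $\hat n$ over all $2n$ inputs. Throughout, $\delta>0$ is fixed and $\ell=\log\sqrt n$.

**Definition 2.** A nonnegative pair $(L_1,L_2)$ is achievable at entanglement rate $L_0\ge0$ if there is a sequence of protocols with $\varepsilon\to0$,

$$
\log T\le L_0\,\ell\sqrt{n\delta},\qquad \liminf_{n\to\infty}\frac{\log M_i}{\ell\sqrt{n\delta}}\ge L_i\quad(i=1,2).
$$

The capacity region $\mathcal C(L_0)$ is the set of achievable pairs. In particular, $L_0=0$ allows no pre-shared entanglement at all.

### C. Assumptions

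We make two assumptions on each finite-dimensional link.

**(A1)** Every output of $\mathcal W$ is supported in $\operatorname{supp}\omega_0$.

This loses no generality. The input vectors with this property form a subspace, and (3) confines every input to it. We take that subspace as the input space.

For $\Gamma\ge0$ on $\mathcal H_\perp$ and $v\in\mathcal H_\perp$, let

$$
\Delta(\Gamma,v)=\Gamma-(\operatorname{Tr}\Gamma)|0\rangle\langle0|+|v\rangle\langle0|+|0\rangle\langle v|.
$$

Every input state has the form $|0\rangle\langle0|+\Delta(\Gamma,v)$. Let $\chi^2(X)=\frac{d^2}{dt^2}D(\omega_0+tX\|\omega_0)\big|_{t=0}$ be the chi-square form used in [7]. Define the quadratic form

$$
\kappa(\Gamma)=\min_v\ \tfrac12\chi^2\big(\mathcal W(\Delta(\Gamma,v))\big). \tag{4}
$$

**(A2)** $\kappa(\Gamma)>0$ for every nonzero $\Gamma\ge0$.

**Remark 1.** Assumption (A2) is the counterpart, for general quantum inputs, of the condition $\omega_1\ne\omega_0$ in [7]. If it fails, some input with excitation probability of order $t$ moves Willie's state by only $O(t^2)$. A cost of order $n^{3/4}$ is then covert, and the problem lies on a different scale.

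**Lemma 1.** Every protocol satisfying (3) has $\bar N=O(\sqrt n)$. If both links are finite-dimensional, let $\bar\rho_i$ be the average input of link $i$ and put $\Gamma_i=\sqrt{n/\delta}\,\hat n\bar\rho_i\hat n$. Then

$$
\kappa_1(\Gamma_1)+\kappa_2(\Gamma_2)\le1+o(1). \tag{5}
$$

*Proof.* Subadditivity of entropy and convexity of $D$ give $\sum_iD(\mathcal W_i(\bar\rho_i)\|\omega_0^{(i)})\le\delta/n$. For a finite-dimensional link, Taylor's formula bounds the $i$th term below by $(1-o(1))(\delta/n)\kappa_i(\Gamma_i)$. This proves (5), and (A2) bounds $\Gamma_i$.

For a thermal link, the divergence is at least that of the thermal state with the same mean photon number. The latter increases with the input photon number and is quadratic near zero. ∎

## IV. Main Results

### A. Square Root Law for Interactive Protocols

**Theorem 1.** Suppose that

- link 1 is thermal, or finite-dimensional with $\Lambda_{1*}^{(1)}=0$, and
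- link 2 is thermal, or finite-dimensional with $\Lambda_{10}^{(2)}=0$.

Allow, in addition, free classical communication from Bob to Alice. Every protocol with error probability at most $\varepsilon<1$ satisfies

$$
\log M_1\le2\log T+c\,(1+\bar N), \tag{6}
$$

where $c$ depends only on the links and $\varepsilon$. If the protocol satisfies (3) and the finite-dimensional links satisfy (A1)–(A2), then

$$
\log M_1\le2\log T+O(\sqrt n).
$$

Over such links, order $\sqrt n\log n$ covert bits therefore require order $\sqrt n\log n$ EPR pairs supplied from outside.

**Remark 2.** The bound (6) involves no warden and no limit on the number of rounds. It says that, without pre-shared entanglement, the capacity per photon of thermal links stays finite under quantum interaction. The proof also applies to any fixed number of links in each direction. By merging nodes, it applies to every network with a cut that only such links cross.

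### B. Capacity Theorem

**Theorem 2.** Let both links be finite-dimensional and satisfy (A1)–(A2). A nonnegative pair $(L_1,L_2)$ belongs to $\mathcal C(L_0)$ if and only if there are positive semidefinite operators $\Gamma_i^{\rm p},\Gamma_i^{\rm a},\Gamma_i^{\rm g}$ on $\mathcal H_\perp^{(i)}$, for $i=1,2$, such that

$$
L_i\le\operatorname{Tr}\big[\Lambda^{(i)}_{1*}(\Gamma_i^{\rm p}+\Gamma_i^{\rm a})\big]+\operatorname{Tr}\big[\Lambda^{(i)}_{*0}\Gamma_i^{\rm a}\big]\qquad(i=1,2), \tag{7a}
$$

$$
\sum_i\operatorname{Tr}\Gamma_i^{\rm a}\le L_0+\sum_i\operatorname{Tr}\big[\Lambda^{(i)}_{10}\Gamma_i^{\rm g}\big], \tag{7b}
$$

$$
\sum_i\kappa_i\big(\Gamma_i^{\rm p}+\Gamma_i^{\rm a}+\Gamma_i^{\rm g}\big)\le1. \tag{7c}
$$

The superscripts mark three uses of an excitation: plain signaling, assisted signaling, and generation of entanglement. Condition (7b) balances the entanglement and (7c) enforces covertness. The region is computed by a convex program on the single-letter input spaces.

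**Theorem 3.** Under the hypotheses of Theorem 2, suppose that $\mathcal N_1$ is not constant. Fix $\varepsilon\in(0,1)$, and let $M_1^*(n)$ be the largest $M_1$ attainable with $T=1$. If

$$
\Lambda^{(1)}_{1*}\ne0,\qquad\text{or}\qquad \Lambda^{(1)}_{00}\ne0\ \text{ and }\ \Lambda^{(2)}_{10}\ne0, \tag{8}
$$

then $\log M_1^*(n)=\Theta(\sqrt n\log n)$. Otherwise, $\log M_1^*(n)=\Theta(\sqrt n)$.

### C. Example: Qubit Excitation Channel

For qubit inputs, the operators above are scalars and $\kappa_i(x)=k_ix^2$. Suppose that $\lambda^{(1)}_{1*}=0$ and $L_0=0$. The best forward rate maximizes $\lambda^{(1)}_{00}x$ subject to $x\le\lambda^{(2)}_{10}y$ and $k_1x^2+k_2y^2\le1$. This gives (1).

The excitation channel of [7] has $W=E$ and

$$
U|0\rangle=\sqrt{1-g}\,|00\rangle+\sqrt g\,|11\rangle,\qquad U|1\rangle=|10\rangle,\qquad 0<g<1.
$$

Here $\lambda_{00}=1$. The displacement $v$ affects only Willie's off-diagonal entries, so $k=g/(2(1-g))$.

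If both links are excitation channels, the best forward rate is $\min\{L_0,k^{-1/2}\}$. Without pre-shared entanglement the SRL holds, although each link can generate entanglement covertly when $g<1/2$ [7].

Now let the return link be noiseless with probability $p\in(0,1)$ and an excitation channel otherwise, with the choice revealed to its receiver and to Willie. Then $\lambda_{10}^{(2)}=p$ and $k_2=(1-p)k$. The unchanged forward link now supports order $\sqrt n\log n$ bits with no pre-shared entanglement, at the optimal rate

$$
C=\frac{p}{\sqrt{k\,(1-p+p^2)}}.
$$

## V. Proof of Theorem 1 (Square Root Law)

For complex $|z|\le1$, let $D_z=z^{\hat n}$. The *damped protocol* applies $D_z$ to each link input, without renormalizing. We show that it rarely succeeds when $|z|$ is small and stays close to the real protocol when $z$ is near 1. Analyticity connects these two facts.

Domination by entanglement-breaking maps was used for adaptive converses in [17]. Here the domination holds only after damping. For thermal links, sums over outcomes below are integrals.

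### A. Domination by Classical Links

We claim that, for some $r\in(0,1)$, each link satisfies

$$
\mathcal N(D_r\,\cdot\,D_r)\preceq\sum_y\operatorname{Tr}[E_y\,\cdot\,]\,\sigma_y,\qquad E_y\ge0,\quad\sum_yE_y\le1, \tag{9}
$$

where the $\sigma_y$ are states. We also claim that, on link 1, some probability distribution $q$ satisfies

$$
\sum_y\frac{(\operatorname{Tr}E_y\rho)^2}{q_y}\le1\qquad\text{for all states }\rho. \tag{10}
$$

Both properties persist when $r$ decreases, so we may treat the links separately.

*1) Finite-dimensional links.* On link 1, put $\mathcal N'=\mathcal N$. On link 2, put $\mathcal N'(\rho)=\operatorname{Tr}_E[\Pi_E^0U\rho U^\dagger]$. By hypothesis, $\mathcal N'$ has outputs on $B_0$, and it maps $|0\rangle\langle0|$ to $\sigma_0$.

Choose a POVM $\{F_y\}$ that is a basis of the Hermitian operators and has $q_y=\langle0|F_y|0\rangle>0$. Its dual basis $\{G_y\}$ satisfies $\operatorname{Tr}G_y=1$. Define the channel

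$$
\mathcal L_t(\rho)=D_t\rho D_t+(1-t^2)\operatorname{Tr}[\hat n\rho]\,|0\rangle\langle0|.
$$

As $t\to0$, the operators $\mathcal N'\mathcal L_t(G_y)$ tend to $\sigma_0$, which is positive definite on $B_0$. Hence, for some $t\in(0,1)$,

$$
\mathcal N'\mathcal L_t=\sum_y\operatorname{Tr}[F_y\,\cdot\,]\,\mathcal N'\mathcal L_t(G_y)
$$

is a measure-and-prepare map. For $r=st$ with $s\in(0,1)$, we have $\mathcal N'(D_r\cdot D_r)\preceq\mathcal N'\mathcal L_t(D_s\cdot D_s)$.

The remainder $\mathcal N''=\mathcal N-\mathcal N'$ is completely positive and depends only on $\hat n\rho\hat n$. Thus $\mathcal N''(D_r\cdot D_r)\preceq c'r^2\operatorname{Tr}[\hat n\,\cdot\,]\pi_B$ for a constant $c'$. On a state with $\alpha=\operatorname{Tr}\hat n\rho$, the two dominating maps have total trace at most $1-\alpha+(1+c')s^2\alpha$. This proves (9) for small $s$.

On link 1 we may take $E_y=D_sF_yD_s$. Write $D_s\rho D_s=(1-\alpha)|0\rangle\langle0|+Y$, where $\operatorname{Tr}Y=s^2\alpha$ and $\|Y\|_1\le3s\sqrt\alpha$. The left side of (10) is at most

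$$
(1-\alpha)^2+2s^2\alpha+\frac{9s^2\alpha}{\min_yq_y},
$$

which is at most 1 for small $s$.

*2) Thermal links.* Let $\mathcal L_t$ be pure loss with transmissivity $t^2\le\min\{1,N_{\rm th}/\eta\}$. It has $D_t$ as a Kraus operator. The channel $\mathcal N\mathcal L_t$ consists of heterodyne detection, with outcome $y$, followed by preparation of a thermal state of mean $N_{\rm th}-\eta t^2$ displaced by $\sqrt\eta\,ty$. This gives (9) with $r=st$, where $E_y$ is the heterodyne POVM conjugated by $D_s$.

Take $s^2=1/2$, and let $q$ be the heterodyne density of the vacuum. For a pure input with Fock amplitudes $c_k$, put $f(y)=\sum_kc_ky^k/\sqrt{k!}$. The left side of (10) equals

$$
\int|f(sy)|^4q(y)\,d^2y=\sum_l2^{-l}\Big|\sum_k\tbinom lk^{1/2}c_kc_{l-k}\Big|^2\le\sum_l\sum_k|c_kc_{l-k}|^2=1,
$$

by Cauchy–Schwarz. This is a case of Janson's hypercontractive inequality [18]. Mixed inputs follow by convexity.

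### B. The Damped Protocol

Let $|z|=r$. The phase of $z$ is a local unitary, which we absorb into the senders' operations. Replace each damped link by its dominating map in (9), and replace $\Phi_T$ by $\sum_i|ii\rangle\langle ii|\ge\Phi_T$. These changes can only increase the weight of correct decoding of $\mathbf m_1$.

Fix $i$, the key and Bob's message. The parties now start in a product state and exchange only classical outcomes. Let $y_j$ be the forward outcome in round $j$, and let $u_j$ contain the return outcome and any free feedback. Given Alice's message $m$, a transcript has weight

$$
w_m=\prod_ja_j(y_j\mid m,\text{past})\,b_j(u_j\mid\text{past}),
$$

where $\sum_ub_j\le1$ and, by (10), $\sum_ya_j^2/q_y\le1$. Given the transcript, Bob's state does not depend on $m$. Let $d_m$ be his conditional probability of answering $m$.

Put $w_0=\prod_jq_{y_j}b_j$. Summing backward in time gives $\sum w_0\le1$ and $\sum w_m^2/w_0\le1$. Two applications of Cauchy–Schwarz yield

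$$
\frac1{M_1}\sum_m\sum w_md_m\le\frac1{M_1}\sum_m\Big(\sum w_0d_m\Big)^{1/2}\le M_1^{-1/2}.
$$

After summing over $i$, the damped protocol has success weight at most $T/\sqrt{M_1}$.

### C. Interpolation

Purify the original protocol, including the messages, the key and all measurements. Let $\Psi(z)$ be the final vector with $D_z$ inserted before each link use. Let $\Pi$ project onto correct decoding of $\mathbf m_1$.

The function $\Pi\Psi(z)$ is analytic and has norm at most 1 on the open unit disc. By Subsection B and Hadamard's three-circle theorem,

$$
\|\Pi\Psi(r^\vartheta)\|^2\le\big(T/\sqrt{M_1}\big)^\vartheta,\qquad0<\vartheta<1. \tag{11}
$$

Now let $z\in(0,1)$. Just before a link use, let $\psi$ be the real vector and $\psi+u$ the damped one. After the next damping, their difference is $D_zu-(1-D_z)\psi$. Convexity of the squared norm in each eigenspace of $\hat n$ gives

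$$
\|D_zu-(1-D_z)\psi\|^2\le\langle u|D_z|u\rangle+\langle\psi|1-D_z|\psi\rangle\le\|u\|^2+\log(1/z)\,\langle\psi|\hat n|\psi\rangle.
$$

All other steps are isometries. Therefore

$$
\|\Psi(z)-\Psi(1)\|^2\le\bar N\log(1/z). \tag{12}
$$

Choose $\vartheta=(1-\varepsilon)/[4(1+\bar N\log(1/r))]$. By (12), $\|\Pi\Psi(r^\vartheta)\|\ge\frac12\sqrt{1-\varepsilon}$. Then (11) gives

$$
\log M_1\le2\log T+\frac{8}{1-\varepsilon}\Big(\log\frac4{1-\varepsilon}\Big)\Big(1+\bar N\log\frac1r\Big).
$$

This proves (6), and Lemma 1 gives the covert statement. ∎

## VI. Proof of Theorems 2 and 3 (Capacity and Dichotomy)

### A. Analytic Tools

*1) Entropy expansion.* Let $\phi$ be a unit vector on $AS$, where $S$ is any finite collection of finite-dimensional systems. Write

$$
\phi=|0\rangle\otimes\phi_0+\phi_1,\qquad\phi_1=\hat n\phi,\qquad\Gamma=(\phi_1)_A,\qquad\alpha=\operatorname{Tr}\Gamma.
$$

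For $\alpha>0$, define positive definite operators on $S$ by

$$
\tau=(\phi_1)_S+\alpha\pi_S,\qquad\rho=|\phi_0\rangle\langle\phi_0|+\tau.
$$

For an operator $K$ on $S$, let $\langle K\rangle=\operatorname{Tr}_S[K|\phi_1\rangle\langle\phi_1|]$, which is an operator on $\mathcal H_\perp$. For a subsystem $V$ of $S$ with complement $\bar V$, define

$$
\Theta_V=\big\langle\log(1+\rho_V^{-1}\otimes\rho_{\bar V})\big\rangle,\qquad\Xi_V=\big\langle\log\rho_V-\log\tau_V\big\rangle. \tag{13}
$$

Both are set to zero if $\alpha=0$. The operator $\Theta_V$ measures how much of the excitation is entangled with $V$. For the state $\sqrt{1-\alpha}\,|00\rangle+\sqrt\alpha\,|11\rangle$ on $AV$, it equals $\alpha\log(1/\alpha)+O(\alpha)$.

**Proposition 1.** For any finite-dimensional isometry $U:A\to BE$, the state $U\phi$ satisfies

$$
H(B|V)=h_B-\operatorname{Tr}\Lambda_{00}\Theta_V+\operatorname{Tr}\Lambda_{10}(\Theta_{\bar V}-\Theta_V)+\operatorname{Tr}\Lambda_{11}\Xi_V+O(\alpha), \tag{14}
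$$

where $h_B=-\operatorname{Tr}[\mathcal N(\phi_A)\log\sigma_0]$. If $h_E$ is defined likewise for $E$, then $h_B-h_E=O(\alpha)$. The implied constants depend only on $U$, and not on $S$, $V$ or $\phi$.

Terms of order $\alpha\log(1/\alpha)$ caused by changes of support were exploited by Siddhu [19]. The uniformity in Proposition 1 lets us use them when the memories grow with $n$.

*2) Monogamy.* Put $\beta=n^{-1/2}$, so that $\ell=\log(1/\beta)$, and assume $\ell\ge2$.

**Lemma 2.** For disjoint subsystems $V$ and $F$ of $S$, the following hold with universal constants:

- (a) $0\le\Theta_V\le\ell\Gamma+O(\alpha+\beta)$, and the same bounds hold for $\Xi_V$.
- (b) $\Theta_{VF}\ge\Theta_V+\Theta_F-O(\alpha)$.
- (c) $\Xi_V\ge\Theta_{\bar V}-O(\alpha)$.
- (d) $\Xi_F-\Xi_{VF}\ge\Theta_V-O\big((\alpha+\beta)\log\ell\big)$.

*3) Splitting the environment.*

**Lemma 3.** For every $\zeta>0$ there is an isometry $E\to F_1F_2$, with finite-dimensional outputs, with the following property. For each of the cuts $BF_1|F_2$ and $BF_2|F_1$, the click operators $(\Lambda'_{00},\Lambda'_{10},\Lambda'_{01},\Lambda'_{11})$ are within $\zeta$ in norm of $(\Lambda_{00},\Lambda_{10},0,\Lambda_{*1})$.

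Proposition 1 and Lemmas 2–3 are proved in Sections S.1–S.3.

*4) Channel coding.* We use the following consequence of the one-shot coding theorem in [20] and the asymptotic equipartition property in [21].

**Lemma 4.** Let a classical-quantum channel have $d\ge2$ inputs and Holevo information $\chi$ at the uniform input. For $\varepsilon\in(0,1)$ and $N\ge N_\varepsilon$, there is a code of length $N$ with average error at most $\varepsilon$ and $\log M\ge N\chi-c_\varepsilon\sqrt N\log d$. The constants $N_\varepsilon$ and $c_\varepsilon$ depend only on $\varepsilon$.

### B. Achievability Proof

We use pulse-position modulation, as in the classical scheme of [22], together with superdense coding [23] and hashing [24]. The classical messages needed for distillation travel over the covert links themselves.

*1) Frames.* Fix a unit vector $\gamma\in\mathcal H_\perp$ and put $\lambda_{jk}=\langle\gamma|\Lambda_{jk}|\gamma\rangle$. A *frame* consists of $m$ link uses, where $m$ is a power of two. Let $|j\rangle$ denote the input with $\gamma$ in position $j$ and $|0\rangle$ elsewhere.

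We use a frame in one of four modes. In each mode, averaging over fresh key bits makes the input a uniform mixture of the states $|j\rangle$, independent of Willie's earlier systems.

*Plain mode.* The sender transmits $|j\rangle$, with $j$ cyclically shifted by the key. The receiver sees a click at position $j$ with probability $\lambda_{1*}$, and never elsewhere. Hence $\chi\ge\lambda_{1*}\log m$.

*Assisted mode.* The sender applies one of the $m^2$ Heisenberg–Weyl operators, with its index shifted by the key, to half of $\Phi_m$. That half is transmitted in the basis $|j\rangle$. The Holevo information is $\chi=\log m+H(B^m)-H(E^m)$.

The bound for the plain mode gives

$$
H(B^m)\ge(m-1)H(\sigma_0)+\lambda_{1*}\log m.
$$

Comparing the environment's state with the normalization of $((\psi_0)_E+\Pi_E^1/m)^{\otimes m}$ gives

$$
H(E^m)\le(m-1)H(\sigma_0)+\lambda_{*1}\log m+O(1).
$$

Therefore

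$$
\chi\ge(\lambda_{1*}+\lambda_{*0})\log m-O(1). \tag{15}
$$

*Slow mode.* Suppose that $\lambda_{01}<1$. By (15), the frame channel is nonconstant for some fixed length $m_0$. Some orthonormal basis of $\mathbb C^{m_0}$ then has outputs that are not all equal. The key selects a subframe of length $m_0$ and shifts the basis index. This gives a fixed channel with $\chi>0$ that uses no entanglement.

*Generating mode.* Suppose that $\lambda_{10}>0$. Write $m=qk$ and label the positions by pairs $(j,l)$. The sender keeps a system $R$ and transmits the rest of

$$
\frac1{\sqrt{qk}}\sum_{j=1}^q|j\rangle_R\otimes\sum_{l=1}^k\epsilon_{jl}\,|(j,l)\rangle,
$$

where the signs $\epsilon_{jl}$ are independent and come from the key.

Since $\psi_0$ has full Schmidt rank on $B_0E_0$, there is an operator $X:B_0\to B_0^\perp$ with $(\Pi_B^1\otimes\Pi_E^0)U\gamma=X\psi_0$. It satisfies $\operatorname{Tr}\sigma_0X^\dagger X=\lambda_{10}$. On $B_0^{\otimes m}$, define $Y_j=k^{-1/2}\sum_l\epsilon_{jl}X_{(j,l)}$. Different positions have orthogonal ranges, so

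$$
Y_j^\dagger Y_j=\frac1k\sum_l(X^\dagger X)_{(j,l)}.
$$

Let $Y_j=S_j|Y_j|$ be the polar decomposition. The operator $\sum_j|j\rangle_{\hat R}\otimes S_j^\dagger$ is a contraction. The receiver applies a channel that has it as a Kraus operator, and keeps $\hat R$.

The overlap of this branch with $\Phi_q\otimes\psi_0^{\otimes m}$ is $q^{-1}\sum_j\operatorname{Tr}\sigma_0^{\otimes m}|Y_j|$. By the law of large numbers, it tends to $\sqrt{\lambda_{10}}$ as $k\to\infty$. The parties then twirl $R\hat R$ with a unitary 2-design chosen by the key. For $k,q\to\infty$, they obtain

$$
p\,\Phi_q+(1-p)\,\pi\otimes\pi,\qquad p\ge\lambda_{10}-o(1). \tag{16}
$$

*2) Distillation with little communication.* Take $N$ copies of (16) with $q=2^b$, where $N,b\to\infty$. Call a copy *bad* if it is in the maximally mixed component.

Both parties measure $\lceil2\log_2b\rceil$ qubits of each copy in the computational basis. One party sends its outcomes to the other, and they keep the copies on which the outcomes agree. A good copy always passes. A bad copy passes with probability at most $b^{-2}$.

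With probability tending to one, at least $(p-o(1))N$ copies remain and at most $Nb^{-3/2}$ of them are bad. The remaining qubit pairs are Bell-diagonal. On this event, their string of Bell labels lies in a known set of size

$$
\sum_{i\le Nb^{-3/2}}\binom Ni4^{bi}=2^{o(N)}.
$$

Apply $N$ rounds of one-way hashing [24], with the random parities taken from the key. Each round consumes one qubit pair and one bit of communication. A given false candidate remains both consistent and different from the true string with probability at most $2^{-N}$.

The parties therefore obtain $(p-o(1))Nb$ EPR pairs with vanishing error. The list of kept copies and the hashing bits form a single reply. So the procedure needs one message of $O(N\log b)$ bits in each direction.

*3) Reductions.* Fix operators satisfying (7).

Suppose first that one link has $\Lambda_{01}=1$. It contributes neither message rate nor entanglement, so set its operators to zero. On the other link, move $\Gamma^{\rm g}$ into $\Gamma^{\rm p}$. Also move into $\Gamma^{\rm p}$ a part of $\Gamma^{\rm a}$ with trace $\min\{\operatorname{Tr}\Gamma^{\rm a},\operatorname{Tr}\Lambda_{10}\Gamma^{\rm g}\}$. This preserves (7), because $\Lambda_{10}\le\Lambda_{1*}$ and $\Lambda_{*0}\le1$. No distillation is needed in this case.

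Otherwise, each link has a unit vector with $\lambda_{01}<1$. We use it for control messages.

In either case, scale all operators by $1-\theta$ for a small $\theta>0$. Then move a fraction $\theta$ of each $\Gamma_i^{\rm a}$ into $\Gamma_i^{\rm p}$. This leaves slack in (7c), and a factor $1-\theta$ of slack in (7b).

Spectral decompositions give finitely many *types* $(w_c,\gamma_c)$, each designated plain, assisted or generating. Generating types with $\lambda_{10}=0$ are made plain. If any generating type remains, add a control type on each link, with weight small enough that (7c) stays strict.

*4) Covertness.* Choose powers of two $m\asymp\sqrt n/\log n$ and $k\asymp\log n$. Divide time into a fixed number $J$ of equal blocks. Consider a link with $t$ types. Put $\Gamma=\sum_cw_c|\gamma_c\rangle\langle\gamma_c|$, and let $v$ attain the minimum in (4).

The key assigns each link use independently and uniformly to a class in $\{0,\dots,t\}$. Uses in class 0 carry the normalization of $|0\rangle+(t+1)\sqrt{\delta/n}\,v$. In class $c\ge1$, the key marks each use independently with probability $(t+1)w_c\sqrt{\delta/n}$.

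Within each block, group the uses of class $c$ into frames of length $m$. A frame is *available* if it has exactly one mark. An available frame is used in one of the four modes, with a dummy input if necessary. All other uses of class $c$ carry $\gamma_c$ if marked and $|0\rangle$ otherwise. With probability tending to one, each block has $(1+o(1))w_c\sqrt{n\delta}/J$ available frames of type $c$.

Condition on the classes and on the marks outside the available frames. In the last block, the inputs of the available frames average to independent uniform mixtures, in tensor product with Willie's earlier systems. Remove that block and repeat the argument. It follows that Willie's state is the same as if each available frame carried its marked position. This holds whether or not decoding errors occur.

Willie therefore sees a product state. On each link it is produced by independent copies of the input

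$$
|0\rangle\langle0|+\sqrt{\delta/n}\,\Delta(\Gamma,v)+O(1/n).
$$

The divergence in (3) tends to $\delta\sum_i\kappa_i(\Gamma_i)<\delta$.

*5) Scheduling and rates.* If there are generating types, the parties first build a small seed of entanglement. In block 1 they use $\lceil\sqrt{n/\log n}\rceil$ generating frames of one type. The two distillation messages have $o(\sqrt n)$ bits, so the control frames carry them in slow mode during blocks 2 and 3. This yields $\Omega(\sqrt{n\log n})$ EPR pairs.

From block 4 on, the generating frames run at full rate. The distillation messages for block $j$ have $O(\sqrt n\log\log n)$ bits and are sent in assisted mode during blocks $j+1$ and $j+2$. By (15) and Lemma 4, they need $o(\sqrt n)$ control frames and $O(\sqrt n\log\log n)$ EPR pairs. The seed covers this for all $J$ blocks. Control messages are made uniform by adding key.

Since $\log q\sim\log m\sim\ell$, block $j$ yields maximal entanglement of log-dimension at least

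$$
(1-o(1))\frac{\ell\sqrt{n\delta}}J\sum_i\operatorname{Tr}\Lambda^{(i)}_{10}\Gamma_i^{\rm g}.
$$

Add a $1/J$ share of the pre-shared entanglement. By the slack in (7b), the total supplies all assisted frames of block $j+3$.

The messages use the plain and assisted frames of blocks $7,\dots,J$, with the codes of Lemma 4. There are a bounded number of coding and distillation steps, so the total error can be made to vanish. The rates are those in (7a), multiplied by $1-6/J$. Letting $J\to\infty$ and $\theta\to0$ completes the proof. ∎

### C. Converse Proof

We track the information delivered and the entanglement remaining, following the general pattern of [14]. The entanglement is measured by a conditional mutual information, as in the theory of squashed entanglement [25], [26].

Replace each local operation by an isometry whose extra output stays with the acting party. Fix $\zeta>0$, and split the environment of every link use as in Lemma 3. Let $F$ and $F'$ collect the first and second parts from all past uses. Given $\mathbf g=(\mathbf m_1,\mathbf m_2,\mathbf k)$, the global state is pure.

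Let $\mathsf A$ and $\mathsf B$ denote everything Alice and Bob currently hold, and define

$$
I_1=I(\mathbf m_1;\mathsf B|\mathbf m_2\mathbf k),\qquad I_2=I(\mathbf m_2;\mathsf A|\mathbf m_1\mathbf k),\qquad\mathcal E=\tfrac12I(\mathsf A;\mathsf B|F\mathbf g).
$$

Initially, $I_1=I_2=0$ and $\mathcal E=\log T$. Local isometries change none of these quantities.

Consider one use of link 1; link 2 is symmetric. Let $V$ be Bob's memory and $A'$ the rest of Alice's. For each value of $\mathbf g$, apply the definitions of Subsection A with $S=A'VFF'$. Below, $\mathbb E$ averages over $\mathbf g$.

*1) Information.* The quantity $I_2$ cannot increase. The quantity $I_1$ increases by

$$
\Delta I_1=I(\mathbf m_1;B|V\mathbf m_2\mathbf k)\le H(B)-H(B|V\mathbf g).
$$

Klein's inequality with $\sigma_0+\beta\Pi_B^1$ gives

$$
H(B)\le\mathbb E\big[h_B+\ell\operatorname{Tr}\Lambda_{1*}\Gamma\big]+O(\beta).
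$$

Subtracting (14) and using Lemma 2(c), we obtain

$$
\Delta I_1\le\mathbb E\operatorname{Tr}\big[\Lambda_{1*}(\ell\Gamma-\Theta_{\bar V})+\Lambda_{*0}\Theta_V\big]+O(\mathbb E\alpha+\beta). \tag{17}
$$

*2) Entanglement.* Fix $\mathbf g$. By purity, $I(\mathsf A;\mathsf B|F)=H(V|F)+H(V|F')$ before the use. The use changes this quantity by

$$
\big[H(BF_1|VF)-H(F_1|F)\big]+\big[H(BF_2|VF')-H(F_2|F')\big]. \tag{18}
$$

Apply Proposition 1 to the cuts $BF_1|F_2$ and $F_1|BF_2$. By Lemma 3 and Lemma 2(a), the first bracket equals

$$
h_{BF_1}-h_{F_1}-\operatorname{Tr}\Lambda_{00}(\Theta_{VF}-\Theta_F)+\operatorname{Tr}\Lambda_{10}(\Theta_{\overline{VF}}-\Theta_{VF})-\operatorname{Tr}\Lambda_{*1}(\Xi_F-\Xi_{VF}),
$$

up to an error $(\alpha+\beta)\big(O(\zeta\ell)+O_\zeta(1)\big)$. The constant in $O(\zeta\ell)$ does not depend on $\zeta$.

By Lemma 2(b) and (d), each of the operators

$$
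\Theta_{VF}-\Theta_F,\qquad\Theta_{VF},\qquad\Xi_F-\Xi_{VF}
$$

is at least $\Theta_V-O((\alpha+\beta)\log\ell)$. Lemma 2(b) also gives $\Theta_{\overline{VF}}\le\Theta_{\bar V}+O(\alpha)$. The second bracket in (18) is treated in the same way.

The $h$ terms of the two brackets sum to $(h_{BF_1}-h_{F_2})+(h_{BF_2}-h_{F_1})=O_\zeta(\alpha)$. Since $\Lambda_{00}+\Lambda_{10}+\Lambda_{*1}=1$, we conclude that

$$
\Delta\mathcal E\le\mathbb E\operatorname{Tr}\big[\Lambda_{10}\Theta_{\bar V}-\Theta_V\big]+(\mathbb E\alpha+\beta)\big(O(\zeta\ell)+O_\zeta(\log\ell)\big). \tag{19}
$$

The operator $\Theta_V$ that adds information in (17) thus removes entanglement in (19).

*3) Single-letterization.* With sums over the $n$ uses of link $i$, put

$$
\Gamma_i^{\rm a}=\frac{\sum\mathbb E\,\Theta_V}{\ell\sqrt{n\delta}},\qquad\Gamma_i^{\rm g}=\frac{\sum\mathbb E\,\Theta_{\bar V}}{\ell\sqrt{n\delta}},\qquad\Gamma_i^{\rm p}=\frac{\sum\mathbb E\,\Gamma}{\sqrt{n\delta}}-\Gamma_i^{\rm a}-\Gamma_i^{\rm g}.
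$$

By Lemma 1, $\sum(\mathbb E\alpha+\beta)=O(\sqrt n)$. By Lemma 2(a) and (b),

$$
\Theta_V+\Theta_{\bar V}\le\Theta_S+O(\alpha)\le\ell\Gamma+O(\alpha+\beta).
$$

Hence the three operators are bounded and $\Gamma_i^{\rm p}\ge-o(1)$.

Summing (17) and applying Fano's inequality gives (7a) up to $o(1)$. Summing (19) over both links and using $\mathcal E\ge0$ at the end gives (7b) up to $O(\zeta)+o(1)$. Lemma 1 gives (7c) up to $o(1)$. Taking convergent subsequences, first as $n\to\infty$ and then as $\zeta\to0$, proves the converse. ∎

### D. Proof of Theorem 3

If (8) holds, then (7) has a solution with $L_0=0$ and $L_1>0$. In every case, (17), Lemma 2(a) and Fano's inequality give $\log M_1=O(\sqrt n\log n)$. This proves the first assertion.

If (8) fails, then $\Lambda^{(1)}_{1*}=0$, and either $\Lambda^{(2)}_{10}=0$ or $\Lambda^{(1)}_{00}=0$. In the first case, Theorem 1 gives $\log M_1=O(\sqrt n)$. In the second case, the main term of (17) vanishes, and the same bound follows.

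For the matching lower bound, choose an input $\varphi$ with $\mathcal N_1(\varphi)\ne\sigma_0$. Let the key select each use with probability $c/\sqrt n$. On each selected use, send a key-padded bit as $|0\rangle$ or $\varphi$. This is covert for small $c$, and Lemma 4 gives $\Omega(\sqrt n)$ bits. ∎

## VII. Summary and Discussion

### A. Summary

Under our assumptions, covert entanglement generation lifts a finite-dimensional forward link from order $\sqrt n$ to order $\sqrt n\log n$ exactly when two conditions hold. The forward link must be able to use entanglement, which means $\Lambda_{00}^{(1)}\ne0$. The return link must be able to produce a click at its receiver without one in its environment, which means $\Lambda_{10}^{(2)}\ne0$. Theorem 2 then gives the optimal rates.

The support conditions in [7] exclude the second property. Over such links, and over thermal links, no amount of interaction replaces an outside supply of entanglement.

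### B. Future Directions

We have not determined the optimal constant when the SRL holds, nor the capacity region for bosonic links. Our protocol uses a long classical key, and the least key that suffices is open. The model also excludes active wardens and mixed innocent inputs. The latter would arise, for example, if an idle party reflected incoming thermal light.

## Supplementary Material

We repeatedly use one elementary bound. If $\varphi$ is a vector on $V\bar V$, $\nu_V\ge\varphi_V$ is positive definite, and $\mu_{\bar V}\ge0$, then

$$
\langle\varphi|\nu_V^{-1}\otimes\mu_{\bar V}|\varphi\rangle\le\operatorname{Tr}\mu. \tag{S.1}
$$

Indeed, the Schmidt coefficients of $\nu_V^{-1/2}\varphi$ are at most 1.

In the setting of Subsection VI-A, let $\gamma\in\mathcal H_\perp$ be a unit vector and put $\varphi=(\langle\gamma|\otimes1)\phi_1$. Then $\langle\gamma|\langle K\rangle|\gamma\rangle=\langle\varphi|K|\varphi\rangle$ and $|\varphi\rangle\langle\varphi|\le\tau\le\rho$. Also $\operatorname{Tr}\tau=2\alpha$ and $\operatorname{Tr}\rho\le2$. Thus (S.1) gives

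$$
0\le\big\langle\log(1+\rho_V^{-1}\otimes\tau_{\bar V})\big\rangle\le\big\langle\log(1+\tau_V^{-1}\otimes\tau_{\bar V})\big\rangle\le2\alpha. \tag{S.2}
$$

### S.1. Proof of Proposition 1

For a vector $\psi$ on a bipartite system $CC'$, let $\mathsf S(\psi)=-\operatorname{Tr}\psi_C\log\psi_C$.

**Lemma S.1.** Let $\psi$ and $\xi$ be vectors on $CC'$, and let $Z\ge\xi_C$ and $Z'\ge\xi_{C'}$ be positive definite. Put $L=\psi_C+Z$ and $R=\psi_{C'}+Z'$. Then, with a universal constant,

$$
\mathsf S(\psi+\xi)=\mathsf S(\psi)-2\operatorname{Re}\langle\xi|\log\psi_C+1|\psi\rangle-\langle\xi|\log(L+R)|\xi\rangle+O(\operatorname{Tr}Z+\operatorname{Tr}Z').
$$

*Proof.* View $\psi$ and $\xi$ as matrices $M$ and $X$, and transpose $R$ and $Z'$ accordingly. Let $\mathsf L$ and $\mathsf R$ denote left multiplication by $L$ and right multiplication by $R$. Put

$$
Q(Y)=-\langle Y,\log(\mathsf L+\mathsf R)Y\rangle,
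$$

$$
\mathsf e(Y)=\mathsf S(M+Y)-\mathsf S(M)+2\operatorname{Re}\operatorname{Tr}Y^\dagger(\log MM^\dagger+1)M-Q(Y).
$$

We must show that $\mathsf e(X)=O(z)$, where $z=\operatorname{Tr}Z+\operatorname{Tr}Z'\ge\|X\|_2^2$.

*Lower bound.* Suppose that $YY^\dagger\le4L$ and $Y^\dagger Y\le4R$. For $t\in[0,1]$, let

$$
H_t=\begin{pmatrix}0&M+tY\\(M+tY)^\dagger&0\end{pmatrix},\qquad K=H_1-H_0.
$$

Then $H_t^2\le10(L\oplus R)$. The function $f(s)=-(s^2+\epsilon)\log(s^2+\epsilon)$ satisfies $f''(s)\ge-2\log(s^2+\epsilon)-6$. In an eigenbasis of $H_t$ with eigenvalues $s_i$, the mean value theorem gives

$$
\frac{d^2}{dt^2}\operatorname{Tr}f(H_t)=\sum_{i,j}\frac{f'(s_i)-f'(s_j)}{s_i-s_j}|K_{ij}|^2\ge-\sum_{i,j}\big(2\log(s_i^2+s_j^2+\epsilon)+6\big)|K_{ij}|^2.
$$

Apply operator monotonicity to the left and right multiplications by $H_t^2$. For small $\epsilon$, the last expression is then at least $4Q(Y)-O(\|Y\|_2^2)$.

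As $\epsilon\to0$, $\operatorname{Tr}f(H_t)$ tends to $2\mathsf S(M+tY)$, and the first derivatives converge as well. Taylor's formula yields

$$
\mathsf e(Y)\ge-O(\|Y\|_2^2). \tag{S.3}
$$

*Splitting $X$.* Put $X_1=\mathsf L(\mathsf L+\mathsf R)^{-1}X$ and $X_2=X-X_1$. The map

$$
\mathsf G=\frac{\sqrt{\mathsf L\mathsf R}}{\mathsf L+\mathsf R}=\int_{\mathbb R}\mathsf L^{it}\mathsf R^{-it}\frac{dt}{2\cosh\pi t}
$$

contracts the operator norm by a factor of $1/2$. The matrices $L^{-1/2}X$ and $XR^{-1/2}$ are contractions, and

$$
L^{-1/2}X_1=\mathsf G(XR^{-1/2}),\qquad X_2R^{-1/2}=\mathsf G(L^{-1/2}X).
$$

Hence all four matrices $Y=\pm X_1\pm X_2$ satisfy $\|L^{-1/2}Y\|\le2$, $\|YR^{-1/2}\|\le2$ and $\|Y\|_2\le\|X\|_2$. So (S.3) applies to each of them.

*Upper bound on average.* For any matrix $N$ and any $\tilde Z>0$, concavity of entropy, Klein's inequality and operator monotonicity give

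$$
\tfrac12\sum_\pm\mathsf S(N\pm X_1)\le\mathsf S(N)-\operatorname{Tr}X_1X_1^\dagger\log(NN^\dagger+\tilde Z)+\operatorname{Tr}\tilde Z.
$$

Take $N=M\pm X_2$ and $\tilde Z=Z+X_2X_2^\dagger$, so that $NN^\dagger+\tilde Z\ge L/2$. Then apply the analogous inequality on $C'$ to $M\pm X_2$, with $Z'$. This gives

$$
\tfrac14\sum_{\pm,\pm}\mathsf S(M\pm X_1\pm X_2)\le\mathsf S(M)-\langle X_1,(\log\mathsf L)X_1\rangle-\langle X_2,(\log\mathsf R)X_2\rangle+O(z).
$$

Since $u^2\log(1/u)\le1$ on $(0,1]$, the right side is at most $\mathsf S(M)+Q(X_1)+Q(X_2)+O(z)$.

Averaging over the signs cancels the linear terms and turns $Q(\pm X_1\pm X_2)$ into $Q(X_1)+Q(X_2)$. So the four remainders $\mathsf e(\pm X_1\pm X_2)$ have sum at most $O(z)$. Each is at least $-O(z)$ by (S.3). Therefore each is $O(z)$, including $\mathsf e(X)$. ∎

To prove Proposition 1, take $C=BV$, $C'=E\bar V$, $\psi=\psi_0\otimes\phi_0$ and $\xi=U\phi_1$. With $d_B$ and $d_E$ denoting dimensions, we may choose $Z=d_B1_B\otimes\tau_V$ and $Z'=d_E1_E\otimes\tau_{\bar V}$. Both have trace $O(\alpha)$.

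Up to constant factors that depend only on $U$, the operators $L$ and $R$ are bounded above and below by

$$
\Pi_B^0\otimes\rho_V+\Pi_B^1\otimes\tau_V\qquad\text{and}\qquad\Pi_E^0\otimes\rho_{\bar V}+\Pi_E^1\otimes\tau_{\bar V}.
$$

The vector $\xi$ is orthogonal to every vector of the form $\psi_0\otimes\varphi$. Hence the first two terms in Lemma S.1 sum to $\mathsf S(\phi_0)+h_B+O(\alpha)$, where $\mathsf S(\phi_0)$ refers to the cut $V|\bar V$. Evaluate the third term on the four blocks $\Pi_B^j\otimes\Pi_E^k$, and simplify three of them by (S.2):

$$
\begin{aligned}
H(BV)={}&\mathsf S(\phi_0)+h_B-\operatorname{Tr}\Lambda_{00}\langle\log(\rho_V+\rho_{\bar V})\rangle-\operatorname{Tr}\Lambda_{10}\langle\log\rho_{\bar V}\rangle\\
&-\operatorname{Tr}\Lambda_{01}\langle\log\rho_V\rangle-\operatorname{Tr}\Lambda_{11}\langle\log\tau_V\rangle+O(\alpha).
\end{aligned}
$$

The same formula with trivial $B$ gives $H(V)=\mathsf S(\phi_0)-\operatorname{Tr}\langle\log\rho_V\rangle+O(\alpha)$. Subtracting, and using $\Theta_{\bar V}-\Theta_V=\langle\log\rho_V-\log\rho_{\bar V}\rangle$, proves (14).

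Finally, $h_B-h_E$ is the expectation of $\log(\psi_0)_E-\log(\psi_0)_B$ in the vector $\psi+\xi$. This Hermitian operator annihilates $\psi_0$, so the expectation is $O(\|\xi\|^2)=O(\alpha)$. ∎

### S.2. Proof of Lemma 2

We use the inequality of Lin, Kim and Hsieh [27, Lemma 1]. For positive definite $\nu_{VY}$ and $\mu_{YF}$,

$$
\nu_V^{-1}\otimes\mu_{YF}\le\nu_{VY}^{-1}\otimes\mu_F. \tag{S.4}
$$

**Part (a).** Positivity follows from the definitions. The inequality $\log(1+x)\le\ell+\beta(1+x)$ and (S.1) give

$$
\big\langle\log(1+\tau_V^{-1}\otimes\rho_{\bar V})\big\rangle\le\ell\Gamma+3\beta.
$$

This bounds $\Theta_V$. With $V$ and $\bar V$ exchanged, it also bounds $\Xi_V$, since $\langle\log\tau_{\bar V}-\log\tau_V\rangle\le2\alpha$ by (S.2).

**Part (b).** Put $a_V=\rho_V^{-1}\otimes\rho_{\bar V}$. By (S.4), $a_V$ increases with $V$. Hence $a_{VF}\ge(a_V+a_F)/2$, and $a_F\le a_{\bar V}=a_V^{-1}$. The second inequality says that $\|a_F^{1/2}a_V^{1/2}\|\le1$.

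The row operator $G=(a_V^{1/2}\ \ a_F^{1/2})$ therefore satisfies $G^\dagger G\le(a_V+1)\oplus(a_F+1)$. The function $f(x)=\log(1+x)/x=\int_0^1(1+tx)^{-1}dt$ is operator decreasing, so

$$
\log(1+a_V+a_F)=Gf(G^\dagger G)G^\dagger\ge a_Vf(a_V+1)+a_Ff(a_F+1).
$$

Since $xf(x+1)\ge\log(1+x)-1/e$, we obtain

$$
\log(1+a_{VF})\ge\log(1+a_V)+\log(1+a_F)-2.
$$

Applying $\langle\cdot\rangle$ proves (b).

**Part (c).** Since $\rho\ge\tau$, (S.2) gives

$$
\Theta_{\bar V}-\Xi_V=\big\langle\log(\rho_V^{-1}+\rho_{\bar V}^{-1})+\log\tau_V\big\rangle\le\big\langle\log(1+\tau_V\otimes\tau_{\bar V}^{-1})\big\rangle\le2\alpha.
$$

**Part (d).** We need a strengthened data-processing inequality. Its proof starts from the pinching method of [28].

**Lemma S.2.** Let $\varphi$ be a unit vector and $\rho$ a positive definite state on $VFY$. Put $D_0=D(\varphi_V\|\rho_V)$. With a universal constant,

$$
D(\varphi_{VF}\|\rho_{VF})-D(\varphi_F\|\rho_F)\ge\langle\varphi|\log(1+\rho_V^{-1}\otimes\rho_{FY})|\varphi\rangle-O(\log(2+D_0)).
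$$

*Proof. Step 1: pinching.* For an integer $u$, let $P_u$ be the spectral projector of $\rho_V$ for the interval $(e^{u-1},e^u]$. Put $\tilde\rho=\sum_ue^uP_u$ and $\hat\varphi=\sum_uP_u\varphi_VP_u$. Then $\rho_V\le\tilde\rho\le e\rho_V$.

Let $\varphi_V=\sum_j\mu_j|j\rangle\langle j|$ be a spectral decomposition. Draw $(j,u)$ with probability $\mu_j\langle j|P_u|j\rangle$, and put $X=\log\mu_j-u$. Then $\mathbb EX\le D_0$ and $\mathbb Ee^{-X}\le\operatorname{Tr}\tilde\rho\le e$, so $\mathbb E|X|\le D_0+2e$.

Put $t=\lceil\log\mu_j\rceil$. An integer variable with mean absolute value $x$ has entropy $O(\log(2+x))$. Hence $H(u|t)\le H(t-u)=O(\log(2+D_0))$.

Decompose $\varphi_V$ according to $t$ and use joint convexity of $D$. A pinching increases entropy by at most the entropy of its outcome, so

$$
H(\hat\varphi)-H(\varphi_V)=D(\varphi_V\|\hat\varphi)\le H(u|t)=O(\log(2+D_0)). \tag{S.5}
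$$

*Step 2: measuring the likelihood ratio.* The operators $\hat\varphi$ and $\tilde\rho$ commute. For an integer $s$, let $Q_s$ be the spectral projector of $\hat\varphi\tilde\rho^{-1}$ for $(e^{s-1},e^s]$. Put

$$
\varphi^s=Q_s\varphi,\qquad p_s=\|\varphi^s\|^2=\operatorname{Tr}Q_s\hat\varphi,\qquad\rho_F^s=\operatorname{Tr}_V[Q_s\rho_{VF}]\le\rho_F.
$$

We keep only indices with $p_s>0$. Then $\sum_s\varphi^s=\varphi$, and

$$
e^s\operatorname{Tr}\rho_F^s\le e^s\operatorname{Tr}Q_s\tilde\rho\le e\,p_s. \tag{S.6}
$$

Since $D(\hat\varphi\|\tilde\rho)\le D_0$, the moment bound of Step 1 applies to $\hat\varphi$ and gives $H(p)=O(\log(2+D_0))$. Data processing and concavity of entropy give

$$
D(\varphi_{VF}\|\rho_{VF})-D(\varphi_F\|\rho_F)\ge\sum_s\langle\varphi^s|\log\rho_F-\log\rho_F^s|\varphi^s\rangle-H(p). \tag{S.7}
$$

*Step 3: one outcome.* Fix $s$, and define

$$
\nu=\varphi^s_{VY}+e^s\tilde\rho\otimes\pi_Y,\qquad x=\nu^{-1}\otimes\rho_F,\qquad x'=\nu^{-1}\otimes\rho_F^s\le x.
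$$

The function $\log x-\log(1+e^sx)=-\log(x^{-1}+e^s)$ is operator monotone. Therefore

$$
\log\rho_F-\log\rho_F^s=\log x-\log x'\ge\log(1+e^sx)-e^sx'.
$$

By (S.1) and (S.6), $\langle\varphi^s|e^sx'|\varphi^s\rangle\le e\,p_s$. By (S.4) and $\nu_V\ge e^s\tilde\rho$,

$$
\begin{aligned}
\log(1+e^sx)&\ge\log(\nu_V+e^s\rho_{FY})-\log\nu_V\\
&\ge\log(1+\tilde\rho^{-1}\otimes\rho_{FY})+\big[s+\log\tilde\rho-\log\nu_V\big].
\end{aligned}
$$

*Step 4: summation.* The first operator on the last line commutes with every $Q_s$. Its expectations in the vectors $\varphi^s$ therefore sum to at least

$$
\langle\varphi|\log(1+\rho_V^{-1}\otimes\rho_{FY})|\varphi\rangle-1.
$$

For the bracket, note that $s+\log\tilde\rho\ge\log\hat\varphi$ on the range of $Q_s$. The operator $\nu_V$ commutes with $Q_s$. Klein's inequality on that range, together with (S.6), gives

$$
\operatorname{Tr}\varphi_V^s\log\nu_V\le\operatorname{Tr}\varphi_V^s\log\varphi_V^s+e\,p_s.
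$$

The expectations of the brackets thus sum to at least

$$
-H(\hat\varphi)+H\Big(\sum_sQ_s\varphi_VQ_s\Big)-e\ \ge\ H(\varphi_V)-H(\hat\varphi)-e.
$$

Combining these bounds with (S.5) and (S.7) proves the lemma. ∎

Return to part (d), with $\varphi=(\langle\gamma|\otimes1)\phi_1$ and $0<a=\|\varphi\|^2\le\alpha$. For every subsystem $F$, operator monotonicity and Klein's inequality give $0\le\operatorname{Tr}\varphi_F(\log\tau_F-\log\varphi_F)\le2\alpha$. Hence

$$
\langle\gamma|\Xi_F|\gamma\rangle=-\operatorname{Tr}\varphi_F(\log\varphi_F-\log\rho_F)+O(\alpha).
$$

Apply Lemma S.2 to $\varphi/\sqrt a$ and $\rho/\operatorname{Tr}\rho$, and multiply by $a$. The normalizations cancel in the difference, and $D_0\le\log(2/a)$. We obtain

$$
\langle\gamma|\Xi_F-\Xi_{VF}-\Theta_V|\gamma\rangle\ge-O\big(\alpha+a\log(2+\log(2/a))\big).
$$

The function $a\log(2+\log(2/a))$ is increasing on $(0,1]$. Replacing $a$ by $\max\{\alpha,\beta\}$ proves (d). ∎

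### S.3. Proof of Lemma 3

We first construct an exact splitting with infinite-dimensional outputs, using a Baire argument as in [29]. Let $\mathcal K_1$ and $\mathcal K_2$ be separable infinite-dimensional Hilbert spaces.

A vector $\Omega\in B_0\otimes\mathcal K_1\otimes\mathcal K_2$ has an injective marginal on $B_0\mathcal K_1$ exactly when the associated Hilbert–Schmidt operator $\mathcal K_2\to B_0\mathcal K_1$ has dense range. For a basis vector $e_j$ and an integer $k\ge1$, consider the operators whose range has distance less than $1/k$ from $e_j$. They form an open set. This set is dense, because any finite-rank operator can be perturbed arbitrarily slightly so that its range contains $e_j$.

By Baire's theorem, some $\Omega$ has injective marginals on both $B_0\mathcal K_1$ and $B_0\mathcal K_2$. Its single-system marginals are then injective too. Applying an invertible operator on $B_0$, we arrange that $\Omega_B=\sigma_0$. Thus $\Omega=K\psi_0$ for an isometry $K:E_0\to\mathcal K_1\mathcal K_2$.

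Put $F_i=\mathcal K_i\oplus E_0^\perp$. Extend $K$ by $|e\rangle\mapsto|e\rangle|e\rangle$ on an orthonormal basis of $E_0^\perp$. The innocent supports are now $\mathcal K_i$ on $F_i$ and $B_0\otimes\mathcal K_i$ on $BF_i$. For either cut:

- the component in $B_0E_0$ causes no click;
- the component in $B_0^\perp E_0$ causes a click only on the side containing $B$;
- the component in $BE_0^\perp$ causes a click on both sides.

The click operators are therefore exactly $(\Lambda_{00},\Lambda_{10},0,\Lambda_{*1})$.

Finally, approximate $K|_{E_0}$ in norm by isometries into products of finite-dimensional subspaces of $\mathcal K_1$ and $\mathcal K_2$. Let $\mu_k\to\mu$ be any of the resulting innocent marginals on $F_i$ or $BF_i$, with support projectors $\Pi_k$ and $\Pi$. Then $\Pi_k\le\Pi$, and

$$
\|(1-\Pi_k)\mu\|\le\|\mu-\mu_k\|\to0.
$$

The range of $\mu$ is dense in its support, so $\Pi_k\to\Pi$ strongly. Since $\mathcal H_\perp$ is finite-dimensional, the click operators converge in norm. ∎

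## References

[1] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[2] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[3] M. S. Bullock et al., "Fundamental limits of covert communication over classical-quantum channels," arXiv:1601.06826.

[4] C. N. Gagatsos, M. S. Bullock, and B. A. Bash, "Covert capacity of bosonic channels," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[5] S.-Y. Wang, S.-J. Su, and M. R. Bloch, "Resource-efficient entanglement-assisted covert communications over bosonic channels," *Proc. IEEE ISIT*, 2024.

[6] E. Zlotnick, B. A. Bash, and U. Pereg, "Entanglement-assisted covert communication via qubit depolarizing channels," arXiv:2305.05477.

[7] O. Kimelfeld, B. A. Bash, and U. Pereg, "Covert entanglement generation and secrecy," arXiv:2503.21002.

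[8] E. J. D. Anderson et al., "Covert entanglement generation over bosonic channels," arXiv:2506.09474.

[9] P. N. Fessatidis et al., "Toward practical two-way covert communication," arXiv:2605.29840.

[10] G. Bowen, "Quantum feedback channels," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[11] G. Smith and J. A. Smolin, "Extensive nonadditivity of privacy," *Phys. Rev. Lett.*, vol. 103, 120503, 2009.

[12] G. Bowen and R. Nagarajan, "On feedback and the classical capacity of a noisy quantum channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] D. Ding and M. M. Wilde, "Strong converse exponents for the feedback-assisted classical capacity of entanglement-breaking channels," *Probl. Inf. Transm.*, vol. 54, 2018.

[14] D. Ding, Y. Quek, P. W. Shor, and M. M. Wilde, "Entropy bound for the classical capacity of a quantum channel assisted by classical feedback," arXiv:1902.02490.

[15] D. Ding, D. S. Pavlichin, and M. M. Wilde, "Quantum channel capacities per unit cost," arXiv:1705.08878.

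[16] A. Falco, F. A. Mele, L. Lami, and V. Giovannetti, "Energy-constrained two-way capacities of the pure-loss channel," arXiv:2610.12365.

[17] M. Christandl and A. Müller-Hermes, "Relative entropy bounds on quantum, private and repeater capacities," *Commun. Math. Phys.*, vol. 353, 2017.

[18] S. Janson, "On hypercontractivity for multipliers on orthogonal polynomials," *Ark. Mat.*, vol. 21, 1983.

[19] V. Siddhu, "Entropic singularities give rise to quantum transmission," *Nat. Commun.*, vol. 12, 2021.

[20] J. M. Renes and R. Renner, "Noisy channel coding via privacy amplification and information reconciliation," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[21] M. Tomamichel, R. Colbeck, and R. Renner, "A fully quantum asymptotic equipartition property," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[22] M. R. Bloch and S. Guha, "Optimal covert communications using pulse-position modulation," *Proc. IEEE ISIT*, 2017.

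[23] C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, "Entanglement-assisted classical capacity of noisy quantum channels," *Phys. Rev. Lett.*, vol. 83, 1999.

[24] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, "Mixed-state entanglement and quantum error correction," *Phys. Rev. A*, vol. 54, 1996.

[25] M. Christandl and A. Winter, "'Squashed entanglement': An additive entanglement measure," *J. Math. Phys.*, vol. 45, 2004.

[26] M. Takeoka, S. Guha, and M. M. Wilde, "The squashed entanglement of a quantum channel," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[27] T.-C. Lin, I. H. Kim, and M.-H. Hsieh, "A new operator extension of strong subadditivity of quantum entropy," arXiv:2211.13372.

[28] F. Hiai and D. Petz, "The proper formula for relative entropy and its asymptotics in quantum probability," *Commun. Math. Phys.*, vol. 143, 1991.

[29] R. Clifton, D. V. Feldman, H. Halvorson, M. L. G. Redhead, and A. Wilce, "Superentangled states," *Phys. Rev. A*, vol. 58, 1998.
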